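# Size Generalization Without Shared Local Structure: A Sharp Width–Depth Law on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Failures of size generalization in graph neural networks (GNNs) are commonly explained by a discrepancy between the local structures of small and large graphs. We determine when this explanation is correct for sparse Erdős–Rényi graphs and sparse stochastic block models with node features. Let $c>1$ be the growth rate of neighborhoods. For GNNs with $d$ layers and $b$-bit node states, the critical training size is $c^d\min(b,c^d)$, up to polylogarithmic factors. Above this size, every such network has nearly the same risk on all larger graphs. Below it, provided $b$ exceeds a fixed power of $\log n$, some networks fit the training distribution and fail on slightly larger graphs. The same law holds for Lipschitz sum-aggregation networks, with the width in place of $b$. Arguments that match local structures need training size $c^{2d}$. There is therefore a wide range in which the local structures of training and test graphs are as different as possible, and yet narrow GNNs have no bad global minima. The proof shows that bounded-bandwidth message passing follows its Galton–Watson limit almost up to the typical distance in the graph, which is twice the radius at which neighborhoods stop being trees.

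## 1. Introduction

A GNN can be trained on small graphs and then applied to large ones. Yehudai et al. (2021) asked when this works. They introduced the *$d$-pattern* of a node, which is all the information that $d$ rounds of message passing can deliver to it. They proved that if the $d$-pattern distributions of small and large graphs differ, then there are "bad" global minima, which solve the task on small graphs and fail on large ones.

The width of their construction grows exponentially with $d$. A deep network of ordinary width cannot store a $d$-pattern, so it may be unable to notice that the patterns have changed. This leaves a basic question open: **how large must the training graphs be for a GNN of given depth and width to generalize to all larger sizes?**

We answer this question for sparse random graphs, where the expected degree is held fixed as the graph grows. In $G(n,c/n)$ a node sees about $c^d$ other nodes. If $c^d\ll\sqrt n$, its neighborhood is a random tree whose law hardly depends on $n$. This birthday bound limits every argument that couples neighborhoods to trees. Beyond it, the $d$-pattern records many repeated nodes, and the repetitions reveal $n$.

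We prove that a narrow network cannot find these repetitions. If its node states have $b$ bits, its output distribution is within
$$C(\log n)^{15}\sqrt{b\,c^d/n}$$
of its output distribution on the infinite tree. Nothing is assumed about the update rules, which may be discontinuous or highly sensitive. For polylogarithmic $b$, the sufficient training size drops from the square of the receptive field to roughly the receptive field itself.

Our contributions are: (1) a transfer bound that holds uniformly over all message-passing networks of given depth and width, beyond the tree-like regime; (2) a matching construction of bad minima, which locates the threshold up to polylogarithmic factors; (3) as a consequence, a proof that maximal $d$-pattern discrepancy need not obstruct size generalization.

## 2. Preliminaries

**Notation.** We write $L=\log n$. The letter $C$ denotes constants that depend only on the parameters $\pi,\kappa$ below, and $n$ is assumed to exceed such a constant. We use total variation $\mathrm{TV}$, relative entropy $\mathrm{KL}$, and the Hellinger distance $H$, where $H^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$.

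**Graph neural networks.** A *$(d,b)$-network* has a state set $\Sigma$ with $|\Sigma|\le 2^b$, where $b\geq 1$. Given node features $x_v$, it computes
$$h_v^{0}=\phi_0(x_v),\qquad h_v^{t}=\phi_t\big(x_v,\;h_v^{t-1},\;\{\!\{h_u^{t-1}:u\sim v\}\!\}\big),\quad 1\le t\le d .$$
The functions $\phi_t$ are arbitrary and may depend on the training size. This covers finite-precision GNNs with any permutation-invariant aggregation.

A *real network of width $w$* has states in $\mathbb R^w$ and computes
$$h_v^0=F_0(x_v),\qquad h_v^t=F_t\Big(h_v^{t-1},\sum_{u\sim v}h_u^{t-1}\Big).$$
For training size $n$ we require, in the maximum norm, that $\|F_0\|\le n$, that $\|F_t(0,0)\|\le n$, and that $F_t$ is $n$-Lipschitz. Under these mild weight bounds, the class contains GIN (Xu et al., 2019) and the architecture of Morris et al. (2019) studied by Yehudai et al.

**Graph distributions.** Fix class proportions $\pi_1,\dots,\pi_k>0$ and a symmetric matrix $\kappa$ with positive entries. A graph from $\mathcal G_n$ has $n$ nodes, of which $\pi_in\pm1$ are in class $i$. Nodes of classes $i,j$ are joined independently with probability $\kappa_{ij}/n$. Each node independently receives a feature whose law depends on its class. The feature set is finite, and none of our bounds depends on it or on the feature laws. The case $k=1$ is the Erdős–Rényi model.

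Let $M_{ij}=\kappa_{ij}\pi_j$. We assume that its Perron eigenvalue $c$ exceeds $1$. The limit model $\mathcal G_\infty$ is the Galton–Watson tree whose root has class law $\pi$, and in which a class-$i$ node has $\mathrm{Poi}(M_{ij})$ children of class $j$. Its survival probability is $\zeta>0$.

## 3. Overview

### 3.1 The size-generalization problem

The risk $\mathcal R_N$ of a network is $\mathbb E\,\ell(h_v^d)$, where the graph is drawn from $\mathcal G_N$, the node $v$ is uniform, and $\ell$ takes values in $[0,1]$. For $N=\infty$, $v$ is the root.

This form covers the usual tasks. For node classification, put the class in the feature and carry it in a part of the state that only the loss reads. For a teacher–student task, run both networks side by side. For an objective such as cut size, add a layer that evaluates the objective locally.

We train at size $n$ and ask whether $\mathcal R_N\approx\mathcal R_n$ for every $N\ge n$.

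### 3.2 Summary of the main argument

**(i) Short messages hide overlaps.** Two neighborhoods of radius $t$ share about $c^{2t}/n$ nodes, which is only a fraction $c^t/n$ of each. Section 4 shows that a conversation of $B$ bits is affected by this overlap by about $Bc^t/n$ in squared Hellinger distance.

**(ii) Narrow GNNs have no bad minima.** The computation tree has about $c^{d-t}$ nodes at height $t$. By (i), giving the children of one such node independent graphs costs about $bc^t/n$. Every height thus contributes about $bc^d/n$. Section 5 gives the resulting bound.

**(iii) The threshold is sharp.** A wider network can forward a sample of the rare subtrees that it sees and look for duplicates. Section 6 shows that this succeeds essentially as soon as the upper bounds allow.

Writing $c^d=n^\alpha$ and $b=n^\beta$ with $\alpha,\beta>0$, we obtain three regimes.

| Regime | $d$-pattern discrepancy | Bad minima |
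|---|---|---|
| $\alpha<1/2$ | vanishing | none |
| $\alpha>1/2$ and $\alpha+\beta<1$ | maximal | none |
| $\alpha>1/2$ and $\alpha+\beta>1$ | maximal | exist |

## 4. Short messages and overlapping neighborhoods

Consider two players, Alice and Bob. Each has at most $L^4$ roots. Every root has a prescribed class and is drawn uniformly and independently from that class. Each player sees the isomorphism type of the radius-$t$ ball around their own ordered roots, including classes and features. Node names are not visible.

**Theorem 4.1.** *Let $t\le d$ and $c^d\le n/L^{30}$. Draw graphs as in $\mathcal G_n$, but allow the class sizes to differ from $\pi_in$ by up to $d+1$. Consider an interactive protocol with public randomness and at most $B$ bits of communication. Let $P_{\rm same}$ and $P_{\rm ind}$ be the joint laws of its transcript and public randomness when the players use the same graph and independent graphs, respectively. Then*
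$$H^2(P_{\rm same},P_{\rm ind})\le C L^{24}(B+L^3)\,\frac{c^t}{n}.$$

The proof is in Appendix B. If a ball were a fixed set of independent coordinates, Shearer's inequality would show that $B$ bits say little about a small random part of it. The difficulty is that balls are chosen adaptively, since the edges that the players describe also determine where they overlap.

We handle this in two steps. First we pad each ball to a deterministic size, so that its location is uninformative. Then we prove a substitute for Shearer's inequality, using a Markov chain that keeps many random balls and resamples the rest of the graph.

## 5. Narrow GNNs have no "bad" global minima

**Theorem 5.1.** *For every $(d,b)$-network, the laws of $h_v^d$ under $\mathcal G_n$ and $\mathcal G_\infty$ are within total variation distance*
$$\varepsilon=C L^{15}\sqrt{b\,c^d/n}.$$
*The same bound holds between the states of two independent uniform nodes of one graph and the root states of two independent trees.*

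The proof is in Appendix C. Messages travel in both directions, so a child's state depends on the earlier states of its parent. We therefore treat each subtree as an interactive system and compare such systems under all possible inputs.

**Corollary 5.2.** *The following hold for all $N\ge n$.*

1. *Every $(d,b)$-network satisfies $|\mathcal R_N-\mathcal R_n|\le C\varepsilon$. Hence, in any family of such networks, a network within $\delta$ of optimal at size $n$ is within $\delta+C\varepsilon$ of optimal at size $N$.*
2. *If $g$ maps $\Sigma$ into a Euclidean unit ball, the mean readout $\frac1N\sum_v g(h_v^d)$ has mean squared distance at most $C\varepsilon$ from a vector that does not depend on $N$.*
3. *Every real network of depth $d$ and width $w$, with an $n$-Lipschitz loss, satisfies $|\mathcal R_N-\mathcal R_n|\le CL^{16}\sqrt{w\,c^d/n}$.*

**Example.** Networks of width $n^{o(1)}$ generalize to all larger sizes for every depth $d\le(1-\delta)\log_c n$, where $\delta>0$ is fixed. Matching neighborhoods gives this only below depth $\frac12\log_c n$.

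## 6. "Bad" minima exist beyond the threshold

The classical coupling of a ball with a tree has error $O(c^{2d}/n)$; see Appendix A. Together with Corollary 5.2, it rules out bad minima when $c^d\min(b,c^d)\le n/L^{31}$. The converse holds up to logarithmic factors.

**Theorem 6.1.** *There is a constant $A$ with the following property. Suppose that $d=d(n)$ and $b=b(n)$ satisfy*
$$b\ge L^A,\qquad c^d\min(b,c^d)\ge nL^A .$$
*Then some $(d,b)$-network that ignores the features outputs $1$ with probability $o(1)$ under $\mathcal G_n$, and with probability at least $\zeta-o(1)$ under $\mathcal G_N$, uniformly in $N\ge nL^A$. The same holds for a real network of depth $d$ and width $b$.*

The proof is in Appendix D. The value $\zeta$ is optimal, because the remaining nodes lie in small components whose law converges as $n\to\infty$.

**Corollary 6.2.**

1. *Under these hypotheses, for every binary node task computed by a $(d,b)$-network, some $(d,2b)$-network has 0–1 risk $o(1)$ at size $n$ and at least $\zeta-o(1)$ at all sizes $N\ge nL^A$.*
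2. *If $c^{2d}\ge nL^A$, some set of $d$-patterns has probability $o(1)$ at size $n$ and at least $\zeta-o(1)$ at all sizes $N\ge nL^A$.*

For the first statement, flip the correct answer whenever the network of Theorem 6.1 outputs $1$. For the second, take $b=\lceil c^d\rceil$ and note that the output is a function of the $d$-pattern.

The second statement says that the discrepancy in Theorem 5.2 of Yehudai et al. is as large as it can be. For example, at $c^d=n^{3/4}$ it is maximal, but a bad minimum needs width $n^{1/4-o(1)}$.

## 7. Related work

**Size generalization.** Transfer bounds are known for graphon and graphop limits (Ruiz et al., 2020; Le and Jegelka, 2023) and in general frameworks based on continuity, sampling or covering (Levin et al., 2025; Levin and Chandrasekaran, 2026; Wittig et al., 2026). Corollary 5.2 bounds what Keriven and Viegas (2026) call the transferability error. On sparse graphs, analyses of general networks use local limits (Alimohammadi et al., 2023). Baranwal et al. (2023) reach a small multiple of $\log n$ layers, where neighborhoods are still trees. Density evolution in coding theory rests on the same tree condition (Richardson and Urbanke, 2001). Particular iterations, such as non-backtracking power iteration, are understood at greater depth (Bordenave et al., 2018). We know of no earlier bound for arbitrary update rules beyond the birthday radius.

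**Width and communication.** Loukas (2020) and Aamand et al. (2022) use communication complexity to limit the expressivity of GNNs on specially constructed graphs. Alon and Yahav (2021) identify over-squashing as a weakness of narrow GNNs. Here the same bottleneck guarantees generalization. Trade-offs between memory and sample size for detecting collisions among independent samples (Crouch et al., 2016; Diakonikolas et al., 2019) have the same form as our threshold.

**Proof techniques.** Combining the cut-and-paste identity (Bar-Yossef et al., 2004) with a strong data processing inequality follows Braverman et al. (2016). Our chain-rule step is related to Shearer's inequality and to pinning (Montanari, 2008). The mixing argument is in the style of path coupling (Bubley and Dyer, 1997). Treating subtrees as interactive systems comes from the dynamic cavity method (Kanoria and Montanari, 2011). The construction in Section 6 uses distinct sampling (Gibbons, 2001).

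## 8. Conclusion and Discussion

On sparse block models, a difference in local structure harms size generalization only if the network is wide enough to detect it. The training size that rules out bad minima is $c^d\min(b,c^d)$, up to polylogarithmic factors.

The results have several limitations. The logarithmic factors are large, so the law is asymptotic. It concerns population risk, and estimating that risk from a sample is a separate problem. The bad real networks use general node-wise ReLU networks as updates, rather than a single ReLU layer. Finally, we do not treat growing or heavy-tailed degrees, as in preferential attachment.

# Supplementary Material

## A. Standard facts

The distance $H$ is a metric. Both $H^2$ and $\mathrm{KL}$ are jointly convex and do not increase under random maps. Also $H^2\le\mathrm{TV}\le\sqrt2H$ and $H^2\le\mathrm{KL}/2$.

Let $\omega$ and $\psi$ be the left and right Perron eigenvectors of $M$, each scaled to have smallest entry $1$. Call a graph *good* if every ball of radius $r\le\log_cn$ around a node has at most $L^4c^r$ nodes.

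**Lemma A.1.** *If the class sizes are $\pi_in+O(L)$, the graph is good with probability at least $1-e^{-L^4/C}$.*

*Proof.* Breadth-first search is dominated by a branching process with binomial offspring. Its exponential moments are at most those of the Poisson process with mean matrix $M'=(1+CL/n)M$ and eigenvalue $c'$. Let $W_r$ be the total $\psi$-weight of generation $r$ of this process, divided by $c'^r$.

For a large constant $a$, we claim that $\log\mathbb E_ie^{\theta W_r}\le\psi_i(\theta+a\theta^2)$ for $0\le\theta\le1/a$. This holds for $r=0$. For the inductive step, put $f=\theta/c'+a\theta^2/c'^2\le 2\theta$. Then
$$\log\mathbb E_ie^{\theta W_{r+1}}\le\sum_jM'_{ij}(e^{\psi_jf}-1)\le\psi_i\big(\theta+a\theta^2/c'+C\theta^2\big),$$
with $C$ independent of $a$. This proves the claim, since $c'\ge c>1$.

As $c'^r\le2c^r$, generation $r$ exceeds $\lambda c^r$ with probability at most $Ce^{-\lambda/C}$. A union bound over nodes and generations finishes the proof. ∎

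The same calculation shows that the size of the radius-$r$ ball in $\mathcal G_\infty$ has second moment $O(c^{2r})$.

This gives the birthday bound. Once $s$ nodes have been seen, the next step of breadth-first search can be coupled with the Poisson tree with error $O((s+1)/n)$. Summing over the ball of radius $d$ gives $O(c^{2d}/n)$.

## B. Proofs from Section 4

The independent *coordinates* of the graph $G$ are its features and its edge indicators. For a node set $R$, let $\mathrm{data}(R)$ consist of the features in $R$ and the indicators of all pairs that meet $R$. Throughout, $t\le d\le CL$.

### B.1 Padded exploration

For $0\le s\le t$, put
$$N_{s,j}=\big\lceil\omega_jL^4\,c^s(1+2/L)^s\big\rceil .$$
Then $\sum_{s'\le s}\sum_jN_{s',j}\le CL^4c^s$.

We construct disjoint levels $\mathbf U=(U_0,\dots,U_t)$, where $U_s$ has exactly $N_{s,j}$ nodes of class $j$. The level $U_0$ is uniformly random and is ordered at random within each class.

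Given the levels up to $s$, let $\xi_{s,j}$ be the number of unused class-$j$ nodes adjacent to $U_s$. Put these nodes in $U_{s+1}$ and fill the remaining places with uniformly random unused nodes of class $j$. If $\xi_{s,j}>N_{s+1,j}$, which we call an *overflow*, take a uniform subset of the required size. Write $U=\bigcup_sU_s$.

Each step examines new pairs, and all sizes are deterministic. The counts are therefore independent, with $\xi_{s,j}\sim\mathrm{Bin}(m_{s,j},p_{s,j})$. Here $m_{s,j}$ is the number of unused class-$j$ nodes, and $p_{s,j}=1-\prod_i(1-\kappa_{ij}/n)^{N_{s,i}}$. Since $\omega M=c\omega$ and $|U|\le n/L^{20}$,
$$q_{s,j}:=\frac{m_{s,j}p_{s,j}}{N_{s+1,j}}=1-\frac2L+O(L^{-2})\in\Big[\frac12,\,1-\frac1L\Big].$$

Let $E$ be the event that $|\xi_{s,j}-q_{s,j}N_{s+1,j}|\le3\sqrt{N_{s+1,j}L}$ for all $s,j$. Chernoff's bound gives $\Pr(E^c)\le n^{-2}$. On $E$ there is no overflow, because $N_{s+1,j}\ge L^4$. Hence $U$ contains the radius-$t$ ball around $U_0$.

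Let $X$ be the isomorphism type of this ball on $E$, and let $X=\bot$ otherwise. It is a function of $\mathbf U$ and $\mathrm{data}(U)$. Class-preserving relabelings preserve the law of $(G,\mathbf U)$ and act transitively on the values of $\mathbf U$. So $\mathbf U$ is independent of every quantity that is invariant under relabeling. This applies to $X$, to $\xi$, and to the goodness of $G$.

### B.2 A reference measure

Fix $\mathbf U$, and let $Q$ be the conditional law of $G$. Define a law $P$ by making the following choices independently.

- Features have their original laws.
- *Free pairs* have their original laws. These are the pairs inside one level and the pairs inside $U_t\cup U^c$.
- Each class-$j$ node $x\in U_{s+1}$ has a *parent set*, namely its neighborhood in $U_s$. It is empty with probability $1-q_{s,j}$. Otherwise it has its original law conditioned on being nonempty.
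- All other pairs are non-edges.

**Lemma B.1.** *We have $P\le e^{CL^2}Q$ and $Q\,\mathbf 1_E\le e^{CL^3}P$ pointwise.*

*Proof.* The edges forbidden by $P$ are absent exactly when there is no overflow. For such a graph, the probability that the exploration returns $\mathbf U$ depends only on $\xi$. So does the density of $P$ with respect to the original law. Thus $P$ and $Q$ agree conditionally on $\xi$, and on the support of $P$,
$$\frac{Q(G)}{P(G)}=\prod_{s,j}\frac{\mathrm{Bin}(m_{s,j},p_{s,j})(\xi_{s,j})}{\mathrm{Bin}(N_{s+1,j},q_{s,j})(\xi_{s,j})}.$$
There are at most $CL$ factors. Consider one of them and drop the indices.

The law $\mathrm{Bin}(m,p)$ is a mixture of the laws $\mathrm{Bin}(N',q)$ with $N'\sim\mathrm{Bin}(m,N/m)$. The value $N'=N$ is a mode, so the factor is at least $1/(m+1)$.

On $E$, the standard lower bound for a binomial probability gives
$$\mathrm{Bin}(N,q)(\xi)\ge\frac1{N+1}\exp\Big(-\frac{(\xi-Nq)^2}{Nq(1-q)}\Big)\ge e^{-CL^2}.$$
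So the factor is at most $e^{CL^2}$. ∎

### B.3 Views and resampling

For each $s\le t$ and each class $j$, draw an independent uniform list of $\sum_{s'\le s}N_{s',j}$ distinct class-$j$ nodes. Let $J_s$ be the set of nodes in the lists with index $s$, and put
$$R=\bigcup_{s\le t}\mathrm{Ball}(J_s,\,t-s).$$
A *view* consists of the lists and $\mathrm{data}(R)$. We write $\mathsf V(\mu)$ for its law when $G\sim\mu$.

A view suffices to run a second padded exploration. At level $s$, take the initial or padding nodes to be the first unused nodes of the lists with index $s$. The lists are long enough, and every level lies in $R$.

Fix an integer $K\ge1$ and define a Markov kernel $\mathcal K$ on graphs. Choose $i$ uniformly from $\{0,\dots,K-1\}$, take $i$ views with independent lists, and resample the graph from $P$ conditioned on these views. Then $P\mathcal K=P$.

**Lemma B.2.** *If $\mathrm{KL}(\mu\|P)\le\beta$, then $H^2\big(\mathsf V(\mu),\mathsf V(\mu\mathcal K^\tau)\big)\le\tau^2\beta/(2K)$ for every $\tau\geq 1$.*

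*Proof.* Take $K$ views $O_1,\dots,O_K$ of one graph. Let $\mathcal K_i$ be the kernel that keeps exactly $i$ views. Data processing, the chain rule and convexity give
$$\begin{aligned}\beta&\ge\sum_{i=0}^{K-1}\mathbb E_\mu\,\mathrm{KL}\big(\mu(O_{i+1}\mid O_{\le i})\,\big\|\,P(O_{i+1}\mid O_{\le i})\big)\\&\ge\sum_{i=0}^{K-1}\mathrm{KL}\big(\mathsf V(\mu)\,\|\,\mathsf V(\mu\mathcal K_i)\big)\;\ge\;K\cdot\mathrm{KL}\big(\mathsf V(\mu)\,\|\,\mathsf V(\mu\mathcal K)\big).\end{aligned}$$
This is the case $\tau=1$. Every $\mu\mathcal K^a$ also has relative entropy at most $\beta$, so the triangle inequality gives the general case. ∎

**Lemma B.3.** *Let $1\le K\le n/(C_0L^{22}c^t)$ for a large constant $C_0$, and let $\tau=\lceil4\log_2n\rceil$. Let $S$ be any function of $G$. Partition $E$ according to the value $\sigma$ of $S$, and let $p_\sigma$ and $Q_\sigma$ be the probabilities and conditional laws of the parts under $Q$. Then*
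$$\sum_\sigma p_\sigma\,\mathrm{TV}(Q_\sigma\mathcal K^\tau,P)\le n^{-2}.$$

*Proof.* We first couple one step from two good graphs $G,G'$ in the support of $P$. Let $\Delta$ be the set of nodes whose feature or neighborhood differs between them.

**The retained data.** Use the same $i$ and the same lists in both graphs. Let $R,R'$ be the unions of the sets read by the $i$ views, and put
$$W=(R\,\triangle\,R')\cup\big(\Delta\cap(R\cup R')\big).$$
Suppose that $y\in W\cap R$. In $G$ there is a path of length at most $t-s$ to $y$ from a node of some list with index $s$. This path meets $\Delta$, since otherwise $y\in R'$ and $y\notin\Delta$.

A given node belongs to a list with index $s$ with probability at most $CKL^4c^s/n$. Sum over the node of $\Delta$ on the path and its position $a$, and argue symmetrically for $R'$. Goodness gives
$$\mathbb E|W|\le2|\Delta|\sum_{s+a\le t}\frac{CKL^4c^s}{n}\cdot L^4c^a\cdot L^4c^{t-s-a}\le\frac{CKL^{14}c^t}{n}\,|\Delta|.\tag{1}$$

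**The resampling.** Given the lists, $R$ is determined by the coordinates that were read. Conditioning on the views therefore means fixing $\mathrm{data}(R)$.

Draw fresh features, a fresh graph $G^*$ with the original edge probabilities, and, for each node that has a parent set, an infinite sequence of independent *proposals* from its parent-set law. Use these same variables in both graphs, as follows.

Unread features and free pairs take their fresh values. If $x\notin R$ has a parent in $R$, its parents outside $R$ are taken from $G^*$. If $x\notin R$ has no parent in $R$, its parent set is its first proposal that avoids $R$. These are the correct conditional laws under $P$.

Let $F$ consist of $G^*$ and all edges proposed by any node before its first empty proposal. Only these fresh edges can be used. We claim that $F$ has maximum degree at most $L^4$ with probability at least $1-n^{-4}$.

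Indeed, a node has an empty proposal among its first $\lceil6L^2\rceil$ with probability at least $1-n^{-6}$. The size of one proposal is dominated by $1$ plus a sum of independent Bernoulli variables of total mean at most $1$. If each node makes one proposal, the expected number that contain a fixed class-$i$ node of $U_s$ is
$$\sum_jN_{s+1,j}\,q_{s,j}\,\frac{\kappa_{ij}/n}{p_{s,j}}=\sum_j\frac{m_{s,j}\kappa_{ij}}n\le C.$$
Chernoff's bound and a union bound prove the claim.

**The new disagreements.** A node outside $W$ either lies in neither of $R,R'$, or lies in both and has identical data. So the new features agree outside $W$, and the new free pairs agree unless they meet $W$.

Let $\Gamma=G\cup G'\cup F$, and suppose that $x$ is neither in $W$ nor $\Gamma$-adjacent to $W$. If $x\in R\cap R'$, its two parent sets are retained and equal. Otherwise its retained parents are the same in both graphs. Its fresh edges and relevant proposals avoid $R\triangle R'$, so its new parent sets also agree.

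Every new edge lies in $\Gamma$. Hence the new disagreement set $\Delta^+$ lies within $\Gamma$-distance $2$ of $W$. When $F$ has maximum degree at most $L^4$, this gives $|\Delta^+|\le CL^8|W|$. By (1) and the choice of $K$,
$$\mathbb E\big[\,|\Delta^+|\,;\ \max\deg F\le L^4\big]\le|\Delta|/2.$$

**Iteration.** Start one chain from the subprobability measure $Q\mathbf 1_E$, and the other independently from $P$. If either graph is not good, continue with any coupling.

By Lemma B.1 and stationarity, both chains have laws at most $e^{CL^3}P$ at all times. By Lemmas A.1 and B.1, each fails to be good at a given time with probability at most $e^{CL^3-L^4/C}\le n^{-5}$. So the chains differ after $\tau$ steps with probability at most $2n2^{-\tau}+\tau(n^{-4}+2n^{-5})\le n^{-2}$.

The second chain has law $P$ even conditionally on the initial value of $S$ in the first. The lemma follows. ∎

### B.4 Proof of Theorem 4.1

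Given $G$, run two independent padded explorations $\mathbf U,\mathbf V$, with outputs $X,Y$. Let $Z$ consist of $\mathbf U$, $\mathbf V$, and the coordinates common to $\mathrm{data}(U)$ and $\mathrm{data}(V)$.

The probability of obtaining $\mathbf U$ from $G$ depends only on $\mathrm{data}(U)$, and likewise for $\mathbf V$. Since $G$ has independent coordinates, $X$ and $Y$ are conditionally independent given $Z$.

We claim that every function $S=S(X)$ with at most $2^B$ values satisfies
$$H^2\big(\mathrm{law}(S,Z),\ \mathrm{law}(S)\otimes\mathrm{law}(Z)\big)\le\eta:=CL^{24}(B+L^3)\,c^t/n.\tag{2}$$

By refining $S$, we may assume that it takes a special value exactly on $E^c$. Fix $\mathbf U$; this does not change the law of $S$. Take $K=\lfloor n/(C_0L^{22}c^t)\rfloor\geq 1$. Lemma B.1 gives $\mathrm{KL}(Q_\sigma\|P)\le\log(1/p_\sigma)+CL^3$. Lemmas B.2 and B.3 then give
$$\sum_\sigma p_\sigma H^2\big(\mathsf V(Q_\sigma),\mathsf V(P)\big)\le\frac{C\tau^2(B+L^3)}K+2n^{-2}.$$
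The event $E^c$ adds at most $n^{-2}$.

Average over $\mathbf U$. The joint law of $S$ and $(\mathbf U,\text{view})$ is then this close, in $H^2$, to a product law. Passing to the product of its own marginals costs at most a factor $4$. Finally, $Z$ can be generated from $\mathbf U$ and a view. This proves (2), and by symmetry the same bound holds for functions of $Y$.

Now consider a deterministic protocol on $(X,Y)$. Write $\Pi(\alpha,\beta)$ for its transcript law on independent inputs with laws $\alpha,\beta$. Let $\alpha,\beta$ be the laws of $X,Y$, and let $\alpha_z,\beta_z$ be their laws given $Z=z$.

The inputs that produce a given transcript form a rectangle. The definition of $H$ therefore gives the cut-and-paste identity
$$H\big(\Pi(\alpha_z,\beta_z),\Pi(\alpha,\beta)\big)=H\big(\Pi(\alpha_z,\beta),\Pi(\alpha,\beta_z)\big).$$
By convexity and the triangle inequality,
$$H^2(P_{\rm same},P_{\rm ind})\le2\,\mathbb E_zH^2\big(\Pi(\alpha_z,\beta),\Pi(\alpha,\beta)\big)+2\,\mathbb E_zH^2\big(\Pi(\alpha,\beta_z),\Pi(\alpha,\beta)\big).$$
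For each fixed input of Bob, the transcript is a function of $X$ with at most $2^B$ values. So convexity and (2) bound the first expectation by $\eta$. The second is symmetric, and the total is at most $4\eta$.

It remains to return to the inputs in the theorem. Condition on the public randomness and on which of each player's own roots coincide. The distinct roots can then be taken to be the first nodes of the appropriate classes in $U_0$ and $V_0$. Their balls are functions of $X$ and $Y$, except with probability $2n^{-2}$. This error is absorbed in $\eta$. ∎

## C. Proofs from Section 5

A *system of horizon $t$* emits $h^0$, receives $y^0$, emits $h^1$, and so on up to $h^t$. Each output is drawn from a kernel that depends on the past. An *environment* chooses $y^s$ from the outputs so far.

Let $D(\mathsf S,\mathsf T)$ be the largest Hellinger distance between the output sequences of two systems under a common deterministic environment.

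**Lemma C.1.** *Let independent systems $\mathsf S_1,\dots,\mathsf S_r$ interact with one environment that sees all their outputs. Replacing them by independent systems $\mathsf T_1,\dots,\mathsf T_r$ changes the joint output law by at most $\sum_aD(\mathsf S_a,\mathsf T_a)^2$ in $H^2$.*

*Proof.* Define a system $\mathsf W_a$ whose transition probabilities are the geometric means of those of $\mathsf S_a$ and $\mathsf T_a$. These sum to at most $1$. With the remaining probability the system dies. Extend the environment arbitrarily to histories that contain a death.

The squared Hellinger distance in the lemma is exactly the probability that some $\mathsf W_a$ dies. Once the randomness of the other systems is fixed, $\mathsf W_a$ faces a deterministic environment. It therefore dies with probability at most $D(\mathsf S_a,\mathsf T_a)^2$. Apply a union bound. ∎

**Proof of Theorem 5.1.** We may assume $c^d\le n/L^{30}$, since otherwise the bound is trivial.

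A random rooted graph defines a system. Its outputs are the states of the root. The input $y^s$ is either empty or an extra state, added to the multiset that the root receives in round $s+1$. At horizon $t$, this system depends only on the radius-$t$ ball.

Let $\mathsf T_{t,i}$ be the system of the tree with a class-$i$ root. Let $\mathsf S^m_{t,i}$ be that of a random graph with class sizes $m=(m_j)$, edge probabilities $\kappa_{ij}/n$, and a class-$i$ root. Put
$$e_t=\max\big\{D(\mathsf S^m_{t,i},\mathsf T_{t,i})/\sqrt{\psi_i}\ :\ i\le k,\ \ |m_j-\pi_jn|\le d-t+1\text{ for all }j\big\}.$$
Clearly $e_0=0$. To bound $e_{t+1}$, fix an environment and a root $o$ of class $i$. The graph $G'=G-o$ has class sizes allowed in $e_t$, and it is independent of the neighbor set of $o$. We make three replacements.

*Step 1: separate the children.* Replace the binomial numbers of neighbors by independent $\mathrm{Poi}(M_{ij})$ variables. Sample the neighbors $u_1,\dots,u_r$ independently within their classes. This costs $O(L/n)$ in total variation.

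Next, let each $u_a$ respond to the states of $o$ as the separate system $(G',u_a)$. If the $u_a$ have pairwise distances greater than $t$ in $G'$, induction on the round shows that their states up to time $t$ are unchanged. By Lemma A.1 and $\mathbb Er^2\le C$, the whole step costs at most $CL^4c^t/n$ in total variation, and hence in $H^2$.

*Step 2: give the children independent graphs.* Condition on $r$ and the classes of the children. The event $r>L^4$ has probability at most $n^{-2}$. Otherwise, give the children their own copies of $G'$ one at a time.

When child $a$ is separated, Alice simulates it, and Bob simulates children $a+1,\dots,r$. The feature of $o$ and the graphs of the earlier children are public randomness. The players announce their children's states in each round, so both can compute the next state of $o$. This takes at most $r(t+1)b$ bits.

Theorem 4.1 and the triangle inequality bound the cost of all these changes by $Cr^3L^{27}bc^t/n$ in $H^2$. Averaging over $r$ gives $CL^{27}bc^t/n$.

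*Step 3: replace the independent graphs by trees.* The root and its environment act as a common environment for the children. By Lemma C.1 and convexity, this step costs at most $\sum_jM_{ij}\psi_je_t^2=c\psi_ie_t^2$ in $H^2$.

The resulting system is $\mathsf T_{t+1,i}$. The triangle inequality for $H$ gives
$$e_{t+1}\le\sqrt c\;e_t+C\sqrt{L^{27}bc^t/n}.$$
Hence $e_d\le Cd\sqrt{L^{27}bc^d/n}\le CL^{15}\sqrt{bc^d/n}$.

Take the environment that sends only empty inputs, and average over the root class, whose law is within $O(1/n)$ of $\pi$. This proves the first statement. For two roots, first apply Theorem 4.1 to the protocol in which each player announces one final state. ∎

**Proof of Corollary 5.2.** The function $(\log N)^{15}/\sqrt N$ is eventually decreasing, so Theorem 5.1 at size $N$ has error at most $C\varepsilon$. Part 1 follows by comparing both sizes with $\mathcal G_\infty$.

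For part 2, let $\bar g$ be the mean of $g(h^d)$ at the root of the tree. The mean squared distance of the readout from $\bar g$ is $\mathbb E\langle g(h_u^d)-\bar g,\,g(h_v^d)-\bar g\rangle$, for independent uniform nodes $u,v$. The integrand is bounded and has mean zero on independent trees. Apply the second statement of Theorem 5.1.

For part 3, assume $c^d\le n$. By counting paths, all degrees within distance $d$ of the root are at most $n$ with probability at least $1-1/n$, at every size $N\ge n$. On this event all relevant states have norm at most $(2n^2)^{d+1}$, and one layer multiplies errors by at most $n^2$.

Clip every coordinate at this norm bound and round it to a multiple of $(2n^2)^{-d-2}$. The risk changes by $O(1/n)$. The result is a $(d,b)$-network with $b\le CwL^2$, so part 1 applies. ∎

## D. Proofs from Section 6

**Proof of Theorem 6.1.** A *shape* is an isomorphism type of rooted trees, without classes or features.

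**Rare shapes.** Let $j=\lceil2\log_2L\rceil$ and $m=\lfloor L^2\rfloor$. Take a rooted path with $j$ edges, and optionally attach a leaf to each of its first $j$ nodes. This gives $2^j\ge m$ distinct shapes, of which we fix $m$. For some constant $a$, each occurs as the depth-$j$ truncation of the Galton–Watson tree with probability at least $L^{-a}$, whatever the root class.

Put $r=j+\lceil(a+5)\log_cL\rceil$ and $\Lambda=\lceil Lc^r\rceil=L^{O(1)}$. Let $\nu$ be the law of the depth-$r$ shape of $\mathcal G_\infty$. Call such a shape *rich* if it has at least $L^{a+4}$ nodes in generation $r-j$, at least $L^4$ in generation $r$, and at most $\Lambda$ in total.

By the theorem of Kesten and Stigum (1966), the size of generation $s$ divided by $c^s$ converges almost surely to a finite limit, which is positive almost surely on survival. Therefore $\nu(\text{rich})\to\zeta$.

We claim that every rich shape has probability at most $n^{-5}$. Condition on the first $r-j$ generations. The law of each subtree below them is a mixture that gives weight $mL^{-a}$ to the uniform law on our $m$ shapes. With at least $L^{a+4}$ subtrees, at least $m$ use this component, except with probability $e^{-L^2}$.

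Keep $m$ of these and condition on all the other subtrees. The target shape prescribes the multiset of the remaining $m$ subtrees, which has probability at most $m!/m^m\le e^{-m/2}$. This proves the claim.

**Parameters.** Let $d'\le d$ be the largest integer with $c^{d'}\le n/(\Lambda L^{10})$. Set
$$T=d'-r,\qquad\rho=\Lambda^2Ln/c^{2T},\qquad W=\lceil L\rho c^T\rceil .$$
If $A$ is large, the hypotheses give $1/n\le\rho=o(1)$. By the claim, there is a family $\mathcal T$ of rich shapes with $\rho\le\nu(\mathcal T)\le2\rho$.

**The network.** Let $S^s_{u\to v}$ be the shape of the tree of non-backtracking walks of length at most $s$ that start at $u$ and do not first step to $v$. Define messages $g^s_{u\to v}$ as follows.

- For $s<r$, send $S^s_{u\to v}$, or $\bot$ if it has more than $\Lambda$ nodes.
- For $s=r$, send the singleton $\{S^r_{u\to v}\}$ if this shape is in $\mathcal T$, and the empty multiset otherwise.
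- For $s>r$, send the multiset union of $g^{s-1}_{z\to u}$ over neighbors $z\ne v$. Send $\bot$ instead if one of these is $\bot$ or the union has more than $W$ elements.

A node $o$ outputs $1$ if its depth-$r$ non-backtracking tree is rich, none of the messages $g^{d'-1}_{u\to o}$ is $\bot$, and their union has no repeated element. In the absence of $\bot$, this union lists $S^r_{z\to x}$, whenever it lies in $\mathcal T$, once for every non-backtracking walk $o,\dots,x,z$ of length $T$.

To implement this with node states, let $h_v^s$ list the multisets of incoming messages at times $0,\dots,s-1$. The message $g^s_{u\to v}$ is computed from the last multiset of $u$ after removing one copy of $g^{s-1}_{v\to u}$. By induction, both messages on an edge are functions of $(h^s_u,h^s_v)$. So the update has the required form.

A node of degree greater than $L$ enters an error state, which propagates and produces output $0$. Layers after $d'$ copy the output.

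The states have $b'\le CL^2\Lambda W\le L^{a'}n/c^{d'}$ bits, for a constant $a'$ independent of $A$. The hypotheses give
$$n/c^{d'}\le\max(n/c^d,\ c\Lambda L^{10})\le c\Lambda L^{10-A}\,b.$$
Hence $CLb'\le b$ when $A$ is large.

**Large graphs.** In $\mathcal G_\infty$, the root is rich with probability $\zeta-o(1)$. A degree greater than $L$ occurs within distance $d'$ with probability $o(1)$, by the Poisson tail bound and $c^{d'}\le n$.

Given their root classes, the subtrees at generation $T$ are independent, and their shape laws are at most $C\nu$. The expected number with shape in $\mathcal T$ is $O(\rho c^T)=o(W)$. The expected number of equal pairs among these is $O(c^{2T}n^{-5})=o(1)$. So the output is $1$ with probability $\zeta-o(1)$.

Since $b'c^{d'}\le nL^{a'}$, Theorem 5.1 transfers this conclusion to all $N\ge nL^A$, provided $A>a'+30$.

**Small graphs.** In $\mathcal G_n$, with probability $1-o(1)$ the graph is good and the radius-$r$ ball around $o$ is a tree. Let $\Gamma_s$ be the set of nodes at distance $s$ from $o$. Output $1$ then requires $|\Gamma_r|\ge L^4$, so we condition on an exploration to depth $r$ with this property.

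All explorations below stay within distance $d'$ of $o$. We stop if more than $n_0=n/(\Lambda L^6)$ nodes have been seen, which never happens in a good graph.

By Chernoff's bound, each further step of breadth-first search multiplies the $\psi$-weight of the level by at least $c(1-1/L)$, except with probability $n^{-2}$. So with probability $1-o(1)$,
$$|\Gamma_{T-2}|\ge L^4c^{T-2-r}/C\ge c^T/\Lambda.$$

Each unseen node independently has at least two neighbors in $\Gamma_{T-2}$, with probability at least $(|\Gamma_{T-2}|/n)^2/C$. With probability $1-o(1)$, there are therefore at least $c^{2T}/(C\Lambda^2n)=L/(C\rho)$ such nodes $x\in\Gamma_{T-1}$.

Run one trial for each such $x$ in turn. Reveal its edges to unseen nodes. If there is exactly one, leading to $z$, explore $r$ generations from $z$. Abort if this exploration reveals a new edge to a node already seen. The trial succeeds if it finishes with a shape in $\mathcal T$. In that case the shape equals $S^r_{z\to x}$.

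Given the past, the probability that $z$ is unique and has any prescribed class is at least $1/C$. Now compare binomial and Poisson probabilities at each processed node. Any prescribed tree with at most $\Lambda$ nodes is obtained without aborting with probability at least
$$\exp\big(-C\Lambda(n_0+\Lambda)/n\big)\ge\tfrac12$$
times its Galton–Watson probability. Each trial thus succeeds with conditional probability at least $\rho/C$. All trials fail with probability at most $e^{-L/C}$.

After a success, two different shortest paths from $o$ to $x$ extend to non-backtracking walks of length $T$ that end with $x,z$. The root then receives a repeated shape, a message $\bot$, or an error state. In each case it outputs $0$. So the output is $1$ with probability $o(1)$.

**Real networks.** Choose a uniformly random map $e:\Sigma\to\{0,1\}^w$. Two distinct multisets have equal sums under $e$ with probability at most $2^{-w}$. There are at most $2^{(b'+1)L}$ multisets of size at most $L$. For some $w\le CLb'\le b$, we can therefore choose $e$ so that all these sums are distinct.

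Encode the states by $e$. For degrees at most $L$, each update becomes a map from a finite subset of $\mathbb Z^{2w}$ to $\{0,1\}^w$. Any such map is $1$-Lipschitz in the maximum norm. Extend each coordinate $f$ by $y\mapsto\min_z\big(f(z)+\|y-z\|_\infty\big)$, clipped to $[0,1]$. The extension is $1$-Lipschitz and is computed by a ReLU network. Let layer $d'$ write the decision in its first coordinate, and let the later layers copy it.

This real network agrees with the finite one unless a degree greater than $L$ occurs within distance $d'$ of the root. By counting paths, that event has probability at most $Cc^{d'}(C/L)^{L-1}=o(1)$, uniformly over all sizes $N\ge n$. ∎
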